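# Mesh-independent Branch-and-bound for Smooth Nonlinear Control Systems: Upper and Lower Node Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singer and Barton (Journal of Global Optimization 34, 159–190, 2006) proved that branch-and-bound converges for optimization problems with nonlinear ordinary differential equations embedded. This paper gives convex relaxations and a branching rule whose node count is bounded independently of the number of control parameters and the number of states. The horizon is fixed, and the data are measurable in time and bounded with bounded Lipschitz state derivatives in the Euclidean norm. For control-affine problems, optimality and feasibility within ε are reached with at most $(2+\alpha/\varepsilon)^{C/(\alpha+\varepsilon)}$ nodes. Here $\alpha\in[0,1]$, which may be zero, is a convexity modulus shared by the control costs in the objective and the constraints, and $C$ depends only on the data bounds and the number of constraints. For a fixed number of piecewise constant controls that enter nonlinearly but smoothly, $\exp(C/\varepsilon)$ nodes suffice on every mesh. Both exponents are worst-case optimal up to a constant factor. In contrast, coordinate branching with separately relaxed objective and constraints can require exponentially many nodes in the number of parameters.

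**Key words:** Branch-and-bound, complexity, convex relaxations, dynamic optimization

## 1. Introduction

Control parameterization turns an optimal control problem into a nonlinear program in finitely many coefficients. This program is usually nonconvex, so a certificate of global optimality calls for a complete search such as branch-and-bound. An accurate representation of the control needs many coefficients, whereas the usual search is affordable only for a few. This paper asks how large the search tree must be when the parameterization is arbitrarily fine.

Following work of Esposito and Floudas (2000) and Papamichail and Adjiman (2002), Singer and Barton (2006) relaxed integral functionals by combining McCormick's composition rule with affine relaxations of the states. Their Theorem 5.1 states that the relaxation converges to the objective as a parameter box shrinks to a point, and convergence of branch-and-bound follows. The theorem gives no bound on the number of nodes. Their experiments show rapid growth: the singular control problem takes 21, 89 and 1225 nodes with one, two and three control intervals.

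Later work has tightened the relaxations. Scott, Chachuat and Barton (2013) and Scott and Barton (2013) constructed nonlinear state relaxations, and Schaber, Scott and Barton (2019) proved that these converge with second order. Song and Khan (2022) gave a further refinement, and Sahlodin and Chachuat (2011) used Taylor models. With $n_p$ parameters, second-order convergence yields a worst-case count of order $\varepsilon^{-n_p/2}$. Even the cluster of boxes around a nondegenerate minimizer can be exponentially large in $n_p$ (Wechsung, Schaber and Barton, 2014).

The closest earlier work is that of Houska and Chachuat (2014, 2019), who enlarge the parameterization during the search. Their second paper proves run-time bounds that are independent of the number of variables. Those bounds rest on regularity assumptions that control the truncation error in a prescribed basis, and they are exponential in the number of basis functions retained. Other approaches search a time grid. For example, the rounding estimates of Sager, Bock and Diehl (2012) lead to an enumeration of size $\exp(O(1/\varepsilon))$ for control-affine data that are smooth in time, with a constant depending on that smoothness and on the number of controls. Deshpande and How (2026) bound the size of search trees for differentially flat systems in terms of the system dimensions.

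In this paper, the qualitative convergence theorem is replaced by a node bound of optimal order for data with Lipschitz state derivatives. The algorithm branches on directions computed from one state and adjoint solution per node. There are four results.

1. For control-affine problems, $(2+\alpha/\varepsilon)^{C/(\alpha+\varepsilon)}$ nodes suffice (Theorem 5.1). Nonconvex constraints and the singular case $\alpha=0$ are included, and no continuity in time is needed. Given the norm bounds of Section 2, $C$ is independent of the numbers of parameters, states and controls.
2. If there are no functional constraints, $\alpha>0$, and the objective grows quadratically away from finitely many minimizers, then the count is logarithmic in $1/\varepsilon$, with the same uniformity (Corollary 5.2).
3. For a fixed number of piecewise constant controls that enter smoothly but otherwise arbitrarily, and take values in any compact set, $\exp(C/\varepsilon)$ nodes suffice on every mesh (Theorem 6.2).
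4. The exponents in 1 and 3 cannot be improved by more than a constant factor. No choice of separate convex relaxations makes coordinate branching mesh independent (Theorem 7.1).

Several ingredients are borrowed. The quadratic underestimators are of αBB type (Maranas and Floudas, 1994). Subdividing only the directions of negative curvature is classical in quadratic programming (Vavasis, 1992), and confining nonconvexity to finitely many modes is classical in the calculus of variations (Amann and Zehnder, 1980). Agrachev (2019) found that eigenvalues of the second variation along an extremal decay like $1/k$. The nonasymptotic estimate used here is a form of Matsaev's theorem (see Gohberg and Krein, 1970), which we prove by the stopping argument of Cuculescu (1971). Lemma 4.2 is a constructive case of the inequality of Carl (1981). The new step is to make such estimates hold uniformly over whole nodes of a nonlinear problem, using an optimal number of nodes.

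## 2. Problem Formulation

Time is scaled to $[0,1]$. The Euclidean norm and its operator norm are written $|\cdot|$, the Frobenius norm $|\cdot|_F$, and the norm of $L^r(0,1)$ is $\|\cdot\|_r$. The *size* of a function $g(t,x)$ on a set $X$ is the least number that bounds $|g|$, $|\partial_xg|$ and the Lipschitz constant of $\partial_xg$ with respect to $x$ on $[0,1]\times X$.

**PROBLEM 2.1.** Let $P\subset\mathbb R^{n_p}$ be nonempty, compact and convex. Minimize $J_0(p)$ over $p\in P$ subject to $J_i(p)\le0$ for $i=1,\dots,n_c$, where

$$J_i=F_i+R_i,\qquad F_i(p)=\phi_i(x_p(1))+\int_0^1\ell_i(t,x_p,u_p)\,dt,$$

$$u_p(t)=\Psi(t)p,\qquad \dot x_p=f(t,x_p,u_p),\qquad x_p(0)=x_0+Ep,$$

$$f=f_0(t,x)+\sum_{j=1}^{n_u}u_jf_j(t,x),\qquad \ell_i=\ell_{i0}(t,x)+\sum_{j=1}^{n_u}u_j\ell_{ij}(t,x).$$

The following are assumed for some $L\ge1$ and $\alpha\in[0,1]$.

- **(A1)** $\Psi$ is measurable, $\|\Psi v\|_2\le|v|$ for all $v$, and $|E|_F\le L$. For $p\in P$, $|p|\le1$ and $\|u_p\|_\infty\le1$.
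- **(A2)** For each $p\in P$, the solution $x_p$ exists on $[0,1]$ and stays in a fixed convex set $X\subset\mathbb R^{n_x}$. The data are measurable in $t$ and continuously differentiable in $x$ near $X$. On $X$, the functions $\phi_i,f_0,\ell_{i0}$ have size at most $L$. For $j\ge1$, $f_j$ and $\ell_{ij}$ have size at most $L_j$, where $\sum_jL_j^2\le L^2$.
- **(A3)** For $i=0,\dots,n_c$, the function $R_i(p)-\alpha|p|^2$ is continuous and convex on $P$.

Let $J^*$ be the optimal value, with $J^*=+\infty$ if the problem is infeasible. An *ε-solution* is a point $\hat p\in P$ with $J_0(\hat p)\le J^*+\varepsilon$ and $J_i(\hat p)\le\varepsilon$ for $i\ge1$.

Any linear parameterization of a control bounded by one satisfies (A1) once its basis is orthonormalized. Then $\int|u_p|^2dt=|p|^2$, so $\alpha$ measures the convexity of the control cost. Parameters that enter the data nonlinearly, with Lipschitz derivatives, can be appended as constant states through $E$. Thus the problem of Singer and Barton is covered whenever its data have this regularity, although $L$ then depends on the number of appended parameters. Section 6 avoids that dependence for parameters that describe piecewise constant controls.

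In Sections 3–5, $C$ and the constants implied by $O(\cdot)$ depend only on $L$ and $n_c$. Differential equations, eigenvalue problems and convex programs are taken to be solved exactly.

## 3. Construction of the Convex Relaxations

Let $H_i=\ell_i+\lambda^Tf$, and define the adjoints $\lambda_{i,p}$ by

$$-\dot\lambda_{i,p}=\nabla_xH_i(t,x_p,\lambda_{i,p},u_p),\qquad \lambda_{i,p}(1)=\nabla\phi_i(x_p(1)).$$

For $|u|\le1$, the functions $f$ and $\ell_i$ have size at most $2L$. Gronwall's inequality therefore gives $1+|\lambda_{i,p}|\le\Lambda:=(1+L)e^{2L}$.

Let $B(t,x)$ be the matrix with columns $f_j$, and $S_i(t,x,\lambda)$ the matrix with columns $\nabla_x(\ell_{ij}+\lambda^Tf_j)$, for $j\ge1$. We usually omit the argument $t$. In the Frobenius norm, $B$ is bounded by $L$ and is $L$-Lipschitz in $x$. For $|\lambda|,|\lambda'|\le\Lambda-1$,

$$|S_i|_F\le L\Lambda,\qquad |S_i(x,\lambda)-S_i(x',\lambda')|_F\le L\Lambda|x-x'|+L|\lambda-\lambda'|.\tag{1}$$

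For fixed $|u|\le1$, $\nabla_xH_i$ satisfies the same estimates with an extra factor 2.

A *node* is a nonempty compact convex set $Q\subset P$. Its *width* is the supremum of $\|x_q-x_p\|_\infty$ and $\|\lambda_{i,q}-\lambda_{i,p}\|_\infty$ over all $p,q\in Q$ and all $i$. A node of small width may have a large diameter.

In each node, fix any reference point $\bar p$. Let $\bar B(t)$ and $\bar S_i(t)$ be the values of $B$ and $S_i$ along its state and adjoints. For $v\in\mathbb R^{n_p}$, put

$$z_v(t)=Ev+\int_0^t\bar B\Psi v\,ds,\qquad \zeta_{i,v}(t)=\int_t^1\bar S_i\Psi v\,ds,$$

$$N_Q(v)=\max\{\|z_v\|_\infty,\ \max_i\|\zeta_{i,v}\|_\infty\}.$$

Define symmetric matrices $A_i$ and $Z$ by

$$v^TA_iv=\int_0^1z_v^T\bar S_i\Psi v\,dt,\qquad v^TZv=\|z_v\|_2^2+|z_v(1)|^2+\sum_i\|\zeta_{i,v}\|_2^2.$$

We first show that these quantities are large in only a few directions.

**DEFINITION 3.1.** A function $N:\mathbb R^{n_p}\to[0,\infty)$ is *$a$-thin* if, for every $\theta>0$, there is a subspace of codimension at most $a/\theta^2$ on which $N(v)\le\theta|v|$.

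The maximum of an $a$-thin and an $a'$-thin function is $(a+a')$-thin. If $N$ is $a$-thin, then $cN$ is $c^2a$-thin. The singular value decomposition shows that $|Ev|$ is $L^2$-thin.

**LEMMA 3.2.** *Let $M(t)$ be a measurable matrix function with $\int_0^1|M|_F^2\,dt\le a$. Then $v\mapsto\sup_t|\int_0^tM\Psi v\,ds|$ is $a$-thin. The same holds with $\int_t^1$ in place of $\int_0^t$.*

*Proof.* For $\xi\in L^2$, let $T_t\xi=\int_0^tM\xi\,ds$. These operators have finite rank and are norm continuous in $t$. Fix $\theta>0$.

Suppose that orthonormal functions $\xi_1,\dots,\xi_k$ supported in $[0,t_k]$ have been chosen, and that $T_t$ has norm at most $\theta$ on their orthogonal complement $Y_k$ for all $t\le t_k$. This holds for $k=0$ with $t_0=0$. If the bound on $Y_k$ holds for all $t\le1$, stop. Otherwise, let $t_{k+1}\ge t_k$ be the infimum of the times at which it fails.

The norm of $T_{t_{k+1}}$ on $Y_k$ equals $\theta$ and is attained at a unit vector $\xi_{k+1}$. Multiplication by the indicator of $[0,t_{k+1}]$ maps $Y_k$ into itself and does not change $T_{t_{k+1}}\xi_{k+1}$. By maximality, $\xi_{k+1}$ is supported in $[0,t_{k+1}]$. The induction can therefore continue, and $|T_1\xi_{k+1}|=\theta$.

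Bessel's inequality, applied to the rows of $M$, gives $k\theta^2=\sum_{l\le k}|T_1\xi_l|^2\le a$. Hence the process stops with $k\le a/\theta^2$. By (A1), the subspace $\{v:\Psi v\in Y_k\}$ has the required property. The last assertion follows by reversing time. □

It follows that $N_Q$ is an $a_0$-thin seminorm, with $a_0=8L^2+(n_c+1)L^2\Lambda^2$. Write $A_i=A_i^+-A_i^-$ for the spectral decomposition into positive and negative parts.

**LEMMA 3.3.** *The function $(v^TA_i^-v)^{1/2}$ is $2a_0$-thin.*

*Proof.* Choose a subspace $Y$ of codimension at most $a_0/\theta^2$ on which $\|z_v\|_\infty\le\theta|v|$. For each $t$, the map $v\mapsto\bar S_i(t)^Tz_v(t)$ on $Y$ has Frobenius norm at most $\theta L\Lambda$. Integrating in $t$ shows that $v\mapsto\bar S_i^Tz_v$, as a map from $Y$ to $L^2$, has Hilbert–Schmidt norm at most $\theta L\Lambda$. At most $L^2\Lambda^2/\theta^2$ of its singular values exceed $\theta^2$. Thus, on a subspace of total codimension at most $2a_0/\theta^2$,

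$$|v^TA_iv|\le\|\bar S_i^Tz_v\|_2\,\|\Psi v\|_2\le\theta^2|v|^2.$$

Consequently $A_i$ has at most $2a_0/\theta^2$ eigenvalues below $-\theta^2$, which proves the claim. □

The next theorem shows that one quadratic form convexifies all the functionals throughout a node.

**THEOREM 3.4.** *There are constants $C_1,a_1\ge1$, depending only on $L$ and $n_c$, with the following property. If $Q$ has width at most $\delta$ and $G=\sum_iA_i^-+C_1Z$, then*

$$F_i(p)+p^TGp+C_1\delta^2|p|^2$$

*is convex on $Q$ for each $i$. The eigenvalues $\mu_1\ge\mu_2\ge\dots\ge0$ of $G$ satisfy $\mu_k\le a_1/k$.*

*Proof.* Take $p,q\in Q$, and put $v=q-p$, $e=x_q-x_p$ and $\rho^2=v^TZv+\delta^2|v|^2$. Then

$$e(t)=z_v(t)+\int_0^t\omega\,ds,\qquad \omega=f(x_q,u_q)-f(x_p,u_q)+(B(x_p)-\bar B)\Psi v,\tag{2}$$

and

$$|\omega|\le2L|e|+L|x_p-x_{\bar p}|\,|\Psi v|.\tag{3}$$

The function $r(t)=\int_0^t|\omega|\,ds$ satisfies $\dot r\le2Lr+2L|z_v|+L\delta|\Psi v|$. Hence $r(1)\le C\rho$, and

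$$\|e\|_2+|e(1)|+\|\omega\|_2\le C\rho.\tag{4}$$

Fix $i$ and write $\lambda=\lambda_{i,p}$. Expand $\phi_i$ at $x_p(1)$ and integrate the derivative of $\lambda^Te$. This gives

$$\begin{aligned}F_i(q)-F_i(p)={}&\lambda(0)^TEv+O(|e(1)|^2)\\&+\int_0^1\big[H_i(x_q,\lambda,u_q)-H_i(x_p,\lambda,u_p)-\nabla_xH_i(x_p,\lambda,u_p)^Te\big]dt.\end{aligned}$$

Next expand $H_i(\cdot,\lambda,u_q)$ at $x_p$. Since $H_i$ is affine in $u$,

$$F_i(q)-F_i(p)=g_i(p)^Tv+\int_0^1e^TS_i(x_p,\lambda)\Psi v\,dt+O(\|e\|_2^2+|e(1)|^2),\tag{5}$$

where $g_i(p)=E^T\lambda(0)+\int_0^1\Psi^T\nabla_uH_i(x_p,\lambda)\,dt$ does not depend on $q$.

By (1) and (4), replacing $S_i(x_p,\lambda)$ with $\bar S_i$ changes (5) by at most $C\delta|v|\,\|e\|_2\le C\rho^2$. By (2), Fubini's theorem and (4),

$$\int_0^1e^T\bar S_i\Psi v\,dt=v^TA_iv+\int_0^1\omega^T\zeta_{i,v}\,dt=v^TA_iv+O(\rho^2).$$

For a suitable $C_1$, we conclude that

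$$F_i(q)\ge F_i(p)+g_i(p)^Tv-v^TGv-C_1\delta^2|v|^2.$$

The function in the statement thus has a supporting affine function at every point of $Q$, so it is convex.

Finally, $v^TZv\le(n_c+3)N_Q(v)^2$. Together with Lemma 3.3, this shows that $(v^TGv)^{1/2}$ is $a_1$-thin for some $a_1$. If $\mu_k>\theta^2$, then $k\le a_1/\theta^2$. Letting $\theta^2\uparrow\mu_k$ gives the eigenvalue bound. □

Let $b_k$ be orthonormal eigenvectors of $G$ corresponding to $\mu_k$, and put $y_k=b_k^Tp$. Here and below, indices $k>n_p$ are ignored.

**COROLLARY 3.5.** *Let $Q$ have width at most $\delta$, let $K\ge1$ be an integer, and let $\beta\ge\max\{0,\,C_1\delta^2+a_1/K-\alpha\}$. On $Q'=\{p\in Q:y_k^L\le y_k\le y_k^U,\ k\le K\}$, the functions*

$$U_i(p)=J_i(p)-\sum_{k\le K}\mu_k(y_k-y_k^L)(y_k^U-y_k)-\beta(1-|p|^2)\tag{6}$$

*are continuous and convex, and*

$$0\le J_i-U_i\le\beta+\tfrac14\sum_{k\le K}\mu_k(y_k^U-y_k^L)^2.$$

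*Proof.* Up to an affine function, $U_i$ is

$$\big[F_i+p^TGp+C_1\delta^2|p|^2\big]+\big[R_i-\alpha|p|^2\big]+\Big[(\alpha+\beta-C_1\delta^2)|p|^2-\sum_{k>K}\mu_ky_k^2\Big].$$

Each bracket is convex. Continuity follows from (4), (5) and (A3). The inequalities follow from (6) and $|p|\le1$. □

## 4. Contracting the State and Adjoint Bounds

To use Corollary 3.5, we must divide $P$ into few nodes of small width. Given an orthonormal basis $(b_k)$, an integer $K\ge1$ and $\tau>0$, the *$(K,\tau)$-grid* consists of the cells

$$\{p:\ j_kh_k\le b_k^Tp\le(j_k+1)h_k\ \text{ for }k\le K\},\qquad j_k\in\mathbb Z,\qquad h_k=\tau kK^{-3/2}.$$

To *subdivide* a node is to replace it by its nonempty intersections with the cells of a grid.

**LEMMA 4.1.** *A ball of radius $r\ge\tau$ meets at most $(37r/\tau)^K$ cells of a $(K,\tau)$-grid.*

*Proof.* By scaling, assume $r=1$. For a given cell, let $s_k$ be the distance from its $k$th interval to the $k$th coordinate of the center of the ball. If the cell meets the ball, then $\exp(K-K\sum_ks_k^2)\ge1$. Summing $\exp(-Ks_k^2)$ over all intervals in direction $k$ gives at most

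$$1+2\sum_{j\ge0}e^{-Kj^2h_k^2}\le3+\frac{\sqrt\pi}{h_k\sqrt K}\le\frac{5K}{\tau k}.$$

The number of cells is therefore at most $e^K(5/\tau)^KK^K/K!\le(5e^2/\tau)^K$, and $5e^2<37$. □

**LEMMA 4.2.** *Let $N$ be an $a$-thin seminorm and let $\sigma>0$. There is a grid, with at most $37^{1+64a/\sigma^2}$ cells meeting the unit ball, such that $N(q-p)\le\sigma$ whenever $p$ and $q$ lie in the unit ball and in the same cell.*

*Proof.* For each $j\ge0$, choose a subspace $Y_j$ of codimension at most $2^{j-1}$ on which $N(v)^2\le2^{1-j}a|v|^2$. Then $Y_0$ is the whole space, and $Y_0\cap\dots\cap Y_j$ has codimension at most $2^j-1$. We can therefore choose an orthonormal basis with $b_k\in Y_j$ whenever $k\ge2^j$.

Let $K=2^l$, with $l\ge0$ minimal subject to $K\ge32a/\sigma^2$, and use the $(K,1)$-grid. Lemma 4.1 gives the count.

Write $q-p=v_0+\dots+v_l$, where $v_j$ contains the coordinates $2^j\le k<2^{j+1}$ for $j<l$, and $v_l$ contains those with $k\ge K$. Then $v_j\in Y_j$, $|v_l|\le2$, and $|v_j|\le2^{j/2}2^{j+1}K^{-3/2}$ for $j<l$. Hence

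$$N(q-p)\le\sqrt{2a}\,\Big(\sum_{j<l}2^{j+1}K^{-3/2}+2K^{-1/2}\Big)\le4\sqrt{2a/K}\le\sigma.\qquad\square$$

The seminorm $N_Q$ describes only the reference trajectory. Nevertheless, subdividing according to it contracts the bounds on all trajectories of the node.

**THEOREM 4.3.** *For $0<\delta\le1$, repeated subdivision splits $P$ into at most $\exp(C/\delta^2)$ nodes of width at most $\delta$.*

*Proof.* Put $\kappa=32L$. Taking suprema over $p,q\in Q$, $t$ and $i$, define

$$D_x(Q)=\sup e^{-\kappa t}|x_q(t)-x_p(t)|,\qquad D_\lambda(Q)=\sup e^{-\kappa(1-t)}|\lambda_{i,q}(t)-\lambda_{i,p}(t)|.$$

Let $Q'\subset Q$ satisfy $N_Q(q-p)\le\sigma$ for all $p,q\in Q'$. For such points, put $v=q-p$ and note that $|\Psi v|\le2$. By (3), $|\omega(s)|\le4Le^{\kappa s}D_x(Q)$. Thus (2) gives

$$D_x(Q')\le\sigma+\tfrac18D_x(Q).$$

For the adjoints, with the index $i$ omitted,

$$\begin{aligned}\lambda_q(t)-\lambda_p(t)={}&\nabla\phi(x_q(1))-\nabla\phi(x_p(1))+\zeta_v(t)\\&+\int_t^1\big[\nabla_xH(x_q,\lambda_q,u_q)-\nabla_xH(x_p,\lambda_p,u_q)+(S(x_p,\lambda_p)-\bar S)\Psi v\big]ds.\end{aligned}$$

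By (1), the integrand has norm at most $4L\Lambda e^\kappa D_x(Q)+4Le^{\kappa(1-s)}D_\lambda(Q)$. With $\Gamma=5L\Lambda e^\kappa$, it follows that

$$D_\lambda(Q')\le\sigma+\Gamma D_x(Q)+\tfrac18D_\lambda(Q).$$

The combination $D=D_x+D_\lambda/(8\Gamma)$ therefore satisfies

$$D(Q')\le2\sigma+\tfrac14D(Q).\tag{7}$$

At level zero, $D(P)\le D_0:=6L+2\Lambda$. Subdivide each node $Q$ of level $j$ by Lemma 4.2, with $N=N_Q$ and $\sigma=2^{-j-3}D_0$. By (7) and induction, $D(Q)\le2^{-j}D_0$ at level $j$. Each node of that level has at most $\exp(C4^j)$ children.

The width of $Q$ is at most $8\Gamma e^\kappa D(Q)$. We may therefore stop at a predetermined level $l$ with $2^l\le C/\delta$. The number of nodes at that level is at most $\exp(C\sum_{j<l}4^j)\le\exp(C/\delta^2)$. □

## 5. Finite Convergence of the Branch-and-bound Algorithm

Given $\varepsilon\in(0,1]$, set

$$\eta=\frac\alpha2+\frac\varepsilon4,\qquad\delta=\sqrt{\eta/C_1},\qquad K=\lceil a_1/\eta\rceil,\qquad\tau=\sqrt{\frac{\varepsilon}{\alpha+\varepsilon}},\qquad\beta=\frac\varepsilon2.$$

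The algorithm has three steps.

1. Split $P$ into nodes of width at most $\delta$, as in Theorem 4.3.
2. Subdivide each of these nodes by the $(K,\tau)$-grid in the eigenbasis of its matrix $G$.
3. On each resulting node, minimize $U_0$ subject to $U_i\le0$ for $i\ge1$. If all these convex programs are infeasible, report infeasibility. Otherwise, return the least optimal value $\mathrm{LB}$ and a point $\hat p$ that attains it.

The main result bounds the number of nodes even if no node is fathomed.

**THEOREM 5.1.** *Consider Problem 2.1 under (A1)–(A3), and let $0<\varepsilon\le1$. The algorithm divides $P$ into at most*

$$\Big(2+\frac\alpha\varepsilon\Big)^{C/(\alpha+\varepsilon)}\tag{8}$$

*nodes, where $C$ depends only on $L$ and $n_c$. On each node, the functions $U_i$ are convex and satisfy $J_i-\varepsilon\le U_i\le J_i$. The algorithm either correctly reports infeasibility, or returns an ε-solution $\hat p$ together with a bound satisfying $J_0(\hat p)-\varepsilon\le\mathrm{LB}\le J^*$.*

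*Proof.* We have $C_1\delta^2+a_1/K-\alpha\le2\eta-\alpha=\beta$, so Corollary 3.5 applies. Moreover,

$$\sum_{k\le K}\mu_kh_k^2\le\frac{a_1\tau^2}{K^3}\sum_{k\le K}k\le\frac{a_1\tau^2}K\le\eta\tau^2.\tag{9}$$

Since $\eta\tau^2\le\varepsilon/2$, we obtain $0\le J_i-U_i\le\varepsilon$.

Every feasible point lies in some node and is feasible for the convex program of that node. This justifies a report of infeasibility and shows that $\mathrm{LB}\le J^*$. At the returned point, $J_0(\hat p)\le\mathrm{LB}+\varepsilon$ and $J_i(\hat p)\le\varepsilon$ for $i\ge1$.

By Theorem 4.3 and Lemma 4.1, there are at most $\exp(C/\eta)(37/\tau)^K$ nodes. We have $\eta\ge(\alpha+\varepsilon)/4$, $K\le C/(\alpha+\varepsilon)$ and $\tau^{-2}=1+\alpha/\varepsilon$. This gives (8). □

Each grid can be imposed one hyperplane at a time, omitting cuts that leave one side empty. The result is a binary tree with fewer than twice as many nodes as leaves, so (8) also bounds the whole tree after $C$ is enlarged.

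With fathoming, the cluster around a minimizer is also bounded independently of the dimensions.

**COROLLARY 5.2.** *Suppose in addition that $n_c=0$ and $\alpha>0$. Suppose also that, for some $\gamma\in(0,\alpha]$ and points $p_1,\dots,p_M$,*

$$J_0(p)\ge J^*+\gamma\min_l|p-p_l|^2\quad\text{on }P.$$

*Then an ε-solution can be found and certified with at most $M(2\alpha/\gamma)^{C/\alpha}\log(2+\alpha/\varepsilon)$ nodes. Neither $\gamma$ nor the points $p_l$ need to be known.*

*Proof.* Use $\eta=\alpha/2$ and $\beta=0$, with $\delta$ and $K$ defined from $\eta$ as before. After Step 1, work in rounds with the nested grids $\tau=1,\frac12,\frac14,\dots$. In each round, minimize $U_0$ on every current node and evaluate $J_0$ at the minimizers. Discard the nodes whose lower bound exceeds the best value found, and refine the others.

By (9), $J_0-U_0\le\alpha\tau^2/2$. A node containing a global minimizer is never discarded, so the best value is at most $J^*+\alpha\tau^2/2$. Each surviving node therefore contains a point with $J_0\le J^*+\alpha\tau^2$. Such a point is within $\tau\sqrt{\alpha/\gamma}$ of some $p_l$.

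By Lemma 4.1, each of the $\exp(C/\alpha)$ nodes from Step 1 starts with at most $37^K$ cells and has at most $M(37\sqrt{\alpha/\gamma})^K$ survivors in any round. Each survivor has at most $2^K$ children, and $K\le C/\alpha$. The upper and lower bounds differ by at most $\varepsilon$ once $\alpha\tau^2/2\le\varepsilon$, which takes $O(\log(2+\alpha/\varepsilon))$ rounds. □

*Remark 5.3.* Subdividing a node requires one point of the node, its state and adjoints, and spectral computations on the resulting linear maps. The widths are guaranteed by (7) and are never computed. The constants obtained from the proofs grow exponentially with $L$, and no claim about practical running time is made.

## 6. Controls that Enter Nonlinearly

The bound (8) does not involve $n_u$. We can therefore treat a general dependence on the control by expanding it in arbitrarily many basis functions.

**PROBLEM 6.1.** Let $W\subset[-1,1]^m$ be nonempty and compact, and divide $[0,1]$ into intervals of positive lengths $d_1,\dots,d_n$. Among controls $w(t)\in W$ that are constant on each interval, minimize $J_0$ subject to $J_i\le0$ for $i=1,\dots,n_c$, where

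$$J_i=\phi_i(x(1))+\int_0^1\ell_i(t,x,w)\,dt,\qquad\dot x=f(t,x,w),\qquad x(0)=x_0.$$

Assume that $f$ and $\ell_i$ are measurable in $t$ and have continuous derivatives in $w\in[-1,1]^m$ up to order $m+3$. For each $w$, the functions $\phi_i$, $f$, $\ell_i$ and these derivatives are assumed to have size at most $L$ on $\mathbb R^{n_x}$.

If the trajectories are known to stay in a ball, bounds on a larger ball suffice, since the data can be multiplied by a radial cutoff. An ε-solution is defined as before. The rounding step below uses the floating-variable technique of Bárány and Grinberg (1981).

**THEOREM 6.2.** *For $0<\varepsilon\le1$, an ε-solution of Problem 6.1 with a certifying lower bound, or a proof of infeasibility, is obtained from convex programs on at most $\exp(C/\varepsilon)$ nodes and one rounding pass over the mesh. The constant $C$ depends only on $L$, $m$ and $n_c$.*

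*Proof.* In this proof, constants may also depend on $m$.

*Expansion.* Write $w_l=\cos\vartheta_l$. For $j\in\mathbb N_0^m$, put $T_j(w)=\prod_l\cos(j_l\vartheta_l)$ and $\langle j\rangle=1+\max_lj_l$. Expand $f$ and $\ell_i$ in the functions $T_j$. Integrating by parts $m+3$ times in the angle of highest frequency shows that the coefficients have size at most $C\langle j\rangle^{-m-3}$. The series thus converge uniformly. Define

$$\psi_j=c\,\langle j\rangle^{-(m+3)/2}T_j,\qquad c^{-2}=\sum_j\langle j\rangle^{-m-3}.$$

Then $|\psi(w)|\le1$. Also, $\psi$ is $C$-Lipschitz in $\vartheta$, because $\sum_j\langle j\rangle^{-m-1}<\infty$. The data are linear in $u=\psi(w)$, and the sizes $L_j$ of their coefficients satisfy $\sum_jL_j^2\le C$.

Truncate the series. By Gronwall's inequality, finitely many terms give functionals $F_i$ with $|F_i-J_i|\le\varepsilon$ for every control. None of the constants depends on the number of terms. Put $R_i=-\varepsilon$, so that $J_i-2\varepsilon\le F_i+R_i\le J_i$.

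*Branching.* On the $k$th time interval, split $W$ into compact pieces by dividing the range $[0,\pi]$ of each angle into $\lceil d_k/\varepsilon\rceil$ equal parts. The number of ways to select a nonempty piece $W_k$ for every $k$ is at most

$$\prod_k\lceil d_k/\varepsilon\rceil^m\le e^{m/\varepsilon}.$$

For any selection, the sets $V_k=\psi(W_k)$ satisfy

$$d_k\operatorname{diam}V_k\le\Delta_k:=C\min\{d_k,\varepsilon\}.$$

Let $u$ take a value $u^k\in\operatorname{conv}V_k$ on the $k$th interval, and put $p=(\sqrt{d_k}\,u^k)_k$. This is an instance of Problem 2.1 with $E=0$ and $\alpha=0$. Apply Theorem 5.1 to every selection, using $\exp(C/\varepsilon)$ nodes in all.

If every instance is reported infeasible, then Problem 6.1 is infeasible. Otherwise, the least lower bound satisfies $\mathrm{LB}\le J^*$. The corresponding point has $F_0\le\mathrm{LB}+2\varepsilon$ and $F_i\le2\varepsilon$ for $i\ge1$.

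*Rounding.* Since $E=0$, Gronwall's inequality gives $\|x_q-x_p\|_\infty\le C\|u_q-u_p\|_1$. Together with (5), this yields

$$\begin{aligned}|F_i(q)-F_i(p)|&\le C\|u_q-u_p\|_1,\\|F_i(q)-F_i(p)-g_i(p)^T(q-p)|&\le C\|u_q-u_p\|_1^2.\end{aligned}\tag{10}$$

Call $k$ *fractional* if $u^k\notin V_k$. Number the intervals so that $\Delta_k$ is nondecreasing. For $k=1,\dots,n$ in turn, we arrange that at most $n_c+1$ of the first $k$ indices are fractional.

Suppose that $n_c+2$ of them are fractional at the current point $p$. Write each of the corresponding values $u^l$ as a finite convex combination of points of $V_l$, and vary the weights to obtain a point $q$. Require that the weights be nonnegative, that they sum to one for each index, and that $g_i(p)^T(q-p)=0$ for $i=0,\dots,n_c$. These conditions define a nonempty polytope with $2n_c+3$ equations. A vertex has at most $2n_c+3$ positive weights, so at least one index ceases to be fractional there.

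Move to such a vertex. Then $\|u_q-u_p\|_1\le(n_c+2)\Delta_k$, and by (10) each $F_i$ changes by at most $C\Delta_k^2$. The total change over all steps is at most $C\varepsilon\sum_kd_k=C\varepsilon$.

Finally, replace the at most $n_c+1$ remaining fractional values by arbitrary points of their sets $V_k$. By (10), this changes each $F_i$ by at most $C\varepsilon$. The result comes from an admissible control $w$ with $J_0\le\mathrm{LB}+C\varepsilon$ and $J_i\le C\varepsilon$ for $i\ge1$. Running the construction with $\varepsilon/C$ in place of $\varepsilon$ completes the proof. □

## 7. Worst-case Studies

This section gives three families of problems that limit what other methods can achieve. A *convex certificate* consists of a point $\hat p\in P$ with $J_i(\hat p)\le\varepsilon$ for $i\ge1$, and a finite cover of $P$ by convex sets $Q\subset P$. Each $Q$ carries convex functions $U_i\le J_i$ such that

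$$\inf\{U_0(p):p\in Q,\ U_i(p)\le0\text{ for }i\ge1\}\ge J_0(\hat p)-\varepsilon.$$

Branch-and-bound with separately relaxed objective and constraints produces such a certificate when it returns a solution. The relaxations are arbitrary and may be the convex envelopes.

**THEOREM 7.1.** *Let $\alpha\ge0$, $\varepsilon>0$ and $\alpha+\varepsilon\le c_0:=1/20000$. Put*

$$\mathcal N=(2+\alpha/\varepsilon)^{c_0/(4(\alpha+\varepsilon))}.$$

*There are instances of Problem 2.1, with $L=2$ and this $\alpha$, that have the following properties.*

*(i) For every $n_p$, there is an instance with one state and one constraint for which any convex certificate obtained by binary splits on coordinates of $p$ has more than $2^{n_p/10}$ sets.*

*(ii) There is an autonomous instance with one state, two controls and one constraint for which every convex certificate has at least $\mathcal N$ sets.*

*(iii) There is a family with one control and $n_c=0$ on which any algorithm that accesses $\phi_0$ only through pointwise values and derivatives needs at least $\mathcal N/2-1$ evaluations in the worst case. This includes randomized algorithms that return an ε-solution with probability at least $1/2$. For $\alpha=0$, the family also belongs to Problem 6.1 with $m=1$.*

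The proof occupies the three subsections below, and it uses two observations. First, if feasible points $p$ and $q$ lie in one set of a convex certificate, then their midpoint satisfies the relaxed constraints. Hence

$$J_0\big(\tfrac12(p+q)\big)\ge J_0(\hat p)-\varepsilon.\tag{11}$$

Second, put $n=\lfloor c_0/(\alpha+\varepsilon)\rfloor$ and $\rho^2=1056n\varepsilon$. Then $9\rho^2\le\varepsilon/(2(\alpha+\varepsilon))$. Let $\Sigma\subset[-1,1]^n$ be a maximal set with pairwise distances at least $\rho\sqrt n$. The balls of that radius centered on $\Sigma$ cover the cube, and each has volume at most $(2\pi e)^{n/2}\rho^n$. Therefore

$$\#\Sigma\ge(3\rho)^{-n}\ge(2+\alpha/\varepsilon)^{n/2}\ge\mathcal N.\tag{12}$$

### 7.1. A SINGLE INTEGRATOR

The argument for (i) follows Jeroslow (1974). Let $\dot x=u$, $x(0)=0$ and $X=[-1,1]$. On the $k$th of $n_p$ equal intervals, let $u=\sqrt{n_p}\,p_k\in[-1,1]$. Put

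$$J_0=\tfrac12x(1)^2+\alpha|p|^2,\qquad J_1=\tfrac14-\tfrac12x(1)^2+\alpha|p|^2.$$

The inequality $J_1(\hat p)\le\varepsilon$ forces $J_0(\hat p)\ge\frac14-\varepsilon$.

Suppose that a leaf has depth at most $n_p/10$. Fix the coordinates that have been split at any values allowed in that leaf. On all other intervals take $u=1$, or on all of them take $u=-1$. Both points lie in the leaf and have $|x(1)|\ge0.8$, so both are feasible. Their midpoint has $|x(1)|\le0.1$ and $J_0\le0.005+\alpha$, which contradicts (11). Thus every leaf has depth greater than $n_p/10$, and (i) follows. □

### 7.2. A BILINEAR INTEGRAND

Let $\dot x=u_1$, $x(0)=0$ and $X=[-1,1]$. Divide time into $2n$ equal intervals. On the four quarters of the $k$th interval, let $u$ equal $\sqrt{2n}\,p_k$ times $(1,0)$, $(0,1)$, $(-1,0)$ and $(0,-1)$, respectively. Let $P=\{p:|p_k|\le(2n)^{-1/2}\}$. Direct integration gives

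$$\int_0^1xu_2\,dt=\nu|p|^2,\qquad\nu=\frac1{32n}\ge2\alpha.$$

Take

$$J_0=\int_0^1xu_2\,dt+\alpha|p|^2=(\nu+\alpha)|p|^2,$$

$$J_1=\frac{\nu-\alpha}2-\int_0^1xu_2\,dt+\alpha|p|^2=(\nu-\alpha)\big(\tfrac12-|p|^2\big).$$

Then $J^*=(\nu+\alpha)/2$, and $J_1(\hat p)\le\varepsilon$ implies $J_0(\hat p)\ge J^*-3\varepsilon$.

For $s\in\Sigma$, the point

$$p^s=(2n)^{-1/2}\Big(s_1,\dots,s_n,\sqrt{1-s_1^2},\dots,\sqrt{1-s_n^2}\Big)$$

has $|p^s|^2=\frac12$ and is feasible. Two such points have squared distance at least $\rho^2/2$. At their midpoint,

$$J_0\le J^*-\nu\rho^2/8<J^*-4\varepsilon.$$

By (11), no set of a certificate contains two of these points. Now (12) proves (ii). □

### 7.3. A HIDDEN WELL

For (iii), we use the hidden-bump argument of Nemirovsky and Yudin (1983). Let $n_x=n_p=n$ and $x(0)=0$. On the $k$th of $n$ equal intervals, let $u=\sqrt n\,p_k\in[-1,1]$ and $\dot x=u\,\mathbf e_k$, where $\mathbf e_k$ is the $k$th unit vector. Then $x(1)=p/\sqrt n$, and $X$ can be the unit ball.

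Put $r=\rho/(3\sqrt n)$, so that $r^2>117\varepsilon$. For $s\in\Sigma$, take $\ell_0=0$, $R_0=\alpha|p|^2$ and

$$\phi_0(x)=-\alpha n|x|^2-2\varepsilon\max\Big\{0,\ 1-\frac{|x-s/n|^2}{r^2}\Big\}^2.$$

The gradient of the last term is bounded by $8\varepsilon/r$ and has Lipschitz constant at most $16\varepsilon/r^2$. Since $\alpha n\le c_0$, the size of $\phi_0$ on $X$ is less than one. If $\alpha=0$, this holds on all of $\mathbb R^n$.

The quadratic terms cancel in $J_0$, so $J^*=-2\varepsilon$. Every ε-solution has $x(1)$ in the closed ball of radius $r$ around $s/n$. These balls are disjoint.

Run a deterministic algorithm that makes at most $T$ evaluations, answering each one with the function $-\alpha n|x|^2$. The evaluation points and the terminal state of its output meet at most $T+1$ of the balls. For every other $s$, the true run is identical and its output is not an ε-solution.

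Average over uniformly distributed $s$ and over the random choices of a randomized algorithm. The probability of success is then at most $(T+1)/\#\Sigma$. Together with (12), this proves (iii). □

## 8. Conclusions

For control-affine problems satisfying (A1)–(A3), with fixed $L\ge2$, fixed $n_c\ge1$ and small $\alpha+\varepsilon$, the logarithm of the smallest convex certificate size has worst-case order

$$\frac{\log(2+\alpha/\varepsilon)}{\alpha+\varepsilon}.$$

The algorithm of Section 5 attains this order for any numbers of parameters, states and controls. The order $1/\varepsilon$ extends to a fixed number of piecewise constant controls that enter smoothly and nonlinearly. Coordinate branching cannot attain any mesh-independent bound, even with the convex envelopes of the objective and the constraints.

The results require Lipschitz state derivatives, as second-order analyses typically do, and the constraints are met only to tolerance ε. For $\alpha=0$ and very few parameters, the classical count $\varepsilon^{-n_p/2}$ remains the smaller one. A practical implementation would need to replace the a priori constants by validated bounds computed at each node.

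## References

1. Agrachev, A.A. (2019), Spectrum of the second variation, *Proceedings of the Steklov Institute of Mathematics* 304; arXiv:1807.10527.
2. Amann, H. and Zehnder, E. (1980), Nontrivial solutions for a class of nonresonance problems and applications to nonlinear differential equations, *Annali della Scuola Normale Superiore di Pisa* 7, 539–603.
3. Bárány, I. and Grinberg, V.S. (1981), On some combinatorial questions in finite-dimensional spaces, *Linear Algebra and its Applications* 41, 1–9.
4. Carl, B. (1981), Entropy numbers, s-numbers, and eigenvalue problems, *Journal of Functional Analysis* 41, 290–306.
5. Cuculescu, I. (1971), Martingales on von Neumann algebras, *Journal of Multivariate Analysis* 1, 17–27.
6. Deshpande, S.A. and How, J.P. (2026), Dispersive forward tree search for optimal control: coverage, complexity, and computation, arXiv:2608.26314.
7. Esposito, W.R. and Floudas, C.A. (2000), Deterministic global optimization in nonlinear optimal control problems, *Journal of Global Optimization* 17, 97–126.
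8. Gohberg, I.C. and Krein, M.G. (1970), *Theory and Applications of Volterra Operators in Hilbert Space*, American Mathematical Society, Providence.
9. Houska, B. and Chachuat, B. (2014), Branch-and-lift algorithm for deterministic global optimization in nonlinear optimal control, *Journal of Optimization Theory and Applications* 162, 208–248.
10. Houska, B. and Chachuat, B. (2019), Global optimization in Hilbert space, *Mathematical Programming* 173, 221–249.
11. Jeroslow, R.G. (1974), Trivial integer programs unsolvable by branch-and-bound, *Mathematical Programming* 6, 105–109.
12. Maranas, C.D. and Floudas, C.A. (1994), Global minimum potential energy conformations of small molecules, *Journal of Global Optimization* 4, 135–170.
13. Nemirovsky, A.S. and Yudin, D.B. (1983), *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
14. Papamichail, I. and Adjiman, C.S. (2002), A rigorous global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 24, 1–33.
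15. Sager, S., Bock, H.G. and Diehl, M. (2012), The integer approximation error in mixed-integer optimal control, *Mathematical Programming* 133, 1–23.
16. Sahlodin, A.M. and Chachuat, B. (2011), Convex/concave relaxations of parametric ODEs using Taylor models, *Computers and Chemical Engineering* 35, 844–857.
17. Schaber, S.D., Scott, J.K. and Barton, P.I. (2019), Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs, *Journal of Global Optimization* 73, 113–151.
18. Scott, J.K. and Barton, P.I. (2013), Improved relaxations for the parametric solutions of ODEs using differential inequalities, *Journal of Global Optimization* 57, 143–176.
19. Scott, J.K., Chachuat, B. and Barton, P.I. (2013), Nonlinear convex and concave relaxations for the solutions of parametric ODEs, *Optimal Control Applications and Methods* 34, 145–163.
20. Singer, A.B. and Barton, P.I. (2006), Global optimization with nonlinear ordinary differential equations, *Journal of Global Optimization* 34, 159–190.
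21. Song, Y. and Khan, K.A. (2022), Optimization-based convex relaxations for nonconvex parametric systems of ordinary differential equations, *Mathematical Programming* 196, 521–565.
22. Vavasis, S.A. (1992), Approximation algorithms for indefinite quadratic programming, *Mathematical Programming* 57, 279–311.
23. Wechsung, A., Schaber, S.D. and Barton, P.I. (2014), The cluster problem revisited, *Journal of Global Optimization* 58, 429–438.
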